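# THE SHARP MINIMAX EXPONENT FOR PSEUDOTIME FROM NEARLY POISSON COUNTS WITH FEW DONORS

Claude

*Autonomous unpublished manuscript*

Pseudotime models place brain donors on a disease trajectory using counts of pathological markers. For a linear Gaussian version of their model, Agrawal et al. (2024) show that $N$ markers determine the normalized pseudotimes with squared error of order $1/N$, even for a fixed number $D$ of donors. We determine how far this extends to their negative binomial model. We assume a known common dispersion $A$, well-spread pseudotimes, and marker coefficients drawn from an unknown law on a fixed rectangle, with positive growth rates. Put $\ell=\log\min\{A,(\log N)/D\}$. As $\ell\to\infty$, the minimax squared error, up to affine changes of time, is
$$N^{-(1+o(1))\sqrt{(\log \ell)/\ell}},$$
uniformly in $N$, $D$ and $A$. The upper and lower bounds agree in the leading constant of the exponent. For every fixed $A$, the error is polynomially larger than $1/N$ when $D\le c\log N$, and of order $1/N$ when $C\log N\le D\le e^{\sqrt N}$. Knowing the law of the coefficients restores the rate $1/N$ for every $D$.

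*Keywords and phrases:* Pseudotime, Minimax lower bounds, Negative binomial factor model, Incidental parameters, Hierarchical priors.

## 1. Introduction.

An autopsy study observes each donor once. To recover the course of a disease from such data, one must estimate both the order of the donors and the distances between them. The B-BIND model of Agrawal et al. (2024) does this by letting the mean of each marker grow exponentially in a latent pseudotime, with negative binomial noise. Each new marker carries information about the pseudotimes, but it also adds an unknown initial level and an unknown growth rate.

Agrawal et al. analyze a linear Gaussian simplification and leave two questions open. The first is whether their rates extend to the count model. The second comes from their simulations, where a hierarchical prior on the marker coefficients improves the pseudotime estimates only for counts, and only when donors are few relative to markers. They ask for a theory of this effect.

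We treat both questions in the minimax sense, for bounded coefficients, positive growth rates and known dispersion. The Gaussian rate requires a number of donors of order $\log N$. Below that order, knowledge of the marker population is worth a power of $N$, whereas in the Gaussian model it is worth at most a constant factor. Our main result identifies the exponent when the counts are nearly Poisson and $D$ is much smaller than $\log N$.

1.1. *Relation to prior work.* The Gaussian rate in Agrawal et al. (2024) comes from Cai and Zhang (2018). The closest results for generalized factor models, including the Poisson model, are those of Chen, Li and Zhang (2020). In our notation, they bound the sine error of a latent factor above by a multiple of $\min(N,D)^{-1/2}$ and below by a multiple of $N^{-1/2}$. They leave open whether the lower bound is attainable when $D=o(N)$. Theorem 2 settles this for the present model, up to the constant in the threshold. Huang and Gu (2026) develop inference for generalized factor models when the smaller dimension grows at least polylogarithmically. Our slow rates occur below that range.

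The marker coefficients are incidental parameters in the sense of Neyman and Scott (1948). Bonhomme (2012) removes such parameters through exact moment conditions, and Dhaene and Weidner (2023) through approximate ones. Bonhomme, Jochmans and Weidner (2026) use orthogonality of order $q$ to allow $N=o(D^q)$. Our lower bounds limit all such methods in this model. Appendix D uses the conditional expectation operator of that literature.

Several tools are borrowed. Pairing moment-matching lower bounds with unbiased estimation of polynomials follows Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011), and Wu and Yang (2016). The variance formula rests on Morris (1982). Our divided differences are versions of Hermite's approximants to the exponential, and the interpolation in Appendix C is in the style of Turán (1984). The new steps are a maximum principle for the distortion of gaps between donors, a construction that matches it in the leading constant, and a periodicity argument valid for every dispersion.

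1.2. *Organization.* Section 2 defines the model. Section 3 states and interprets the results, and Section 4 discusses their limits. All proofs are in the Appendix.

## 2. Model description.

2.1. *Observations.* Fix a rectangle $\Theta=[a_-,a_+]\times[b_-,b_+]$ with $a_-<a_+$ and $0<b_-<b_+$. The coefficients $(a_n,b_n)$, $n=1,\dots,N$, are independent draws from a law $G$ on $\Theta$. Given the coefficients, the counts $X_d^n$, $d=1,\dots,D$, are independent with means $\exp(a_n+b_nt_d)$. A count with mean $\mu$ has mass function
$$p_\mu(x)=\binom{x+A-1}{x}\Big(\frac{\mu}{A+\mu}\Big)^x\Big(\frac{A}{A+\mu}\Big)^A. \tag{1}$$
Its variance is $V(\mu)=\mu+\mu^2/A$, and $A=\infty$ denotes the Poisson law. This is the B-BIND likelihood with $a=\beta_0+\log A$ and $b=\beta_1$. The range of the means stays fixed when $A$ varies.

2.2. *Loss and risk.* Let $D\ge3$, write $\|x\|_D^2=D^{-1}\sum_dx_d^2$, and let $\bar t$ be the average of $t$. For a fixed $v\in(0,1/12]$, the pseudotimes belong to
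$$\mathcal T_D=\{t\in[0,1]^D:\|t-\bar t\|_D^2\ge v\}.$$
The coefficients can absorb an affine change of time, so we use the loss
$$\sin\angle(\hat t,t)=\min_{\alpha,\rho\in\mathbb R}\frac{\|t-\alpha-\rho\hat t\|_D}{\|t-\bar t\|_D}.$$
This is a pseudometric, equivalent to the subspace distance of Agrawal et al. applied to centered vectors. The minimax risk is
$$R(N,D,A)=\inf_{\hat t}\ \sup_{t\in\mathcal T_D,\;G}\ \mathbb E\sin^2\angle(\hat t,t).$$

## 3. Model analysis.

3.1. *Three cases with the parametric rate.* We begin with elementary benchmarks.

**PROPOSITION 1.** *The following hold with constants independent of $N$ and $D$.*

*(a) In the linear model $X_d^n=a_n+b_nt_d+\epsilon_d^n$, with independent Gaussian errors of fixed positive variance, the minimax risk is of order $1/N$, whether or not $G$ is known.*

*(b) In model (1) with $G$ known, the minimax risk is of order $1/N$.*

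*(c) In model (1), suppose instead that $G$ is bivariate normal, with unknown mean and covariance in a fixed compact set on which $\operatorname{Var}(b)>0$. Then the minimax risk is $O(1/N)$.*

*The constants in (b) and (c) are uniform over $A\ge1$.*

3.2. *The minimax exponent.* Without information about $G$, the rate is very different. Define
$$\ell=\log\min\Big\{A,\frac{\log N}{D}\Big\},\qquad \gamma=\sqrt{\frac{\log\ell}{\ell}}.$$

**THEOREM 1.** *For every $\theta>0$ there is $\ell_0=\ell_0(\theta,\Theta,v)$ such that, for all $N$, $D\ge3$ and $A\le\infty$ with $\ell\ge\ell_0$,*
$$N^{-(1+\theta)\gamma}\le R(N,D,A)\le N^{-(1-\theta)\gamma}.$$

The leading constant does not depend on $\Theta$ or $v$. For Poisson counts and fixed $D$, the theorem gives
$$-\log R\sim\log N\,\sqrt{\frac{\log\log\log N}{\log\log N}}.$$
Taking $D\approx(\log N)^\alpha$ with $0<\alpha<1$ multiplies the right side only by $(1-\alpha)^{-1/2}$. For fixed $D$ and large fixed $A$, the exponent is approximately $\sqrt{\log\log A/\log A}$. Overdispersion therefore helps in this regime. Its occasional large counts make high moments easier to estimate.

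The difficulty lies in the spacing of the donors. Suppose they sit at times $0$, $\varepsilon$ and $1$, and put $L=\log N$ and $E=\log(1/\varepsilon)$. Roughly, moments of degree $K$ reveal $j$ orders in $\varepsilon$ when $K\ell/2+jE\le L/2$. These $jK$ quantities determine $\varepsilon$ to relative error about $j^{-jK}$. The largest available $jK$ is $L^2/(8\ell E)$, and the least favorable choice is $E=L\gamma/4$. Appendices B and C make this calculation rigorous and show that no other arrangement of donors has a smaller exponent to leading order.

3.3. *The number of donors.* The next result holds for every dispersion.

**THEOREM 2.** *Fix $A\in(0,\infty]$. There are $c,C,N_0>0$, depending on $A$, $\Theta$ and $v$, such that the following hold for $N\ge N_0$.*

*(a) If $3\le D\le c\log N$, then $R(N,D,A)\ge N^{-1+c}$. This remains true if $G$ must have density $1+h$ relative to the uniform law on $\Theta$, where $h$ is holomorphic and $|h|\le N^{-c}$ on a fixed complex neighborhood of $\Theta$.*

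*(b) If $C\log N\le D\le e^{\sqrt N}$, then $c/N\le R(N,D,A)\le C/N$.*

Together with Proposition 1, this gives the pattern seen in the B-BIND simulations. Knowing the marker population improves the rate for counts with few donors. It does not improve the rate for Gaussian data, or for counts in the range of part (b). Part (a) also shows that assuming a smooth population is not enough to obtain the improvement.

## 4. Discussion.

With few donors, a population model for the markers supplies information about spacing that the counts yield only slowly. The resulting precision depends on that model being accurate, since a vanishing analytic perturbation of a known population already rules out the rate $1/N$.

These are worst-case asymptotic statements about the best possible estimators. They do not describe a particular posterior, and they do not quantify the gain at the small sample sizes simulated by Agrawal et al. The lower bounds carry over to larger models, including those with fixed coefficients, decreasing markers or unknown dispersions. The upper bounds use a known dispersion and positive growth rates, and we make no claim of computational efficiency. The exact exponent for fixed $A$, and the behavior between $c\log N$ and $C\log N$ donors, remain open.

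## APPENDIX A: PRELIMINARIES AND PROOF OF PROPOSITION 1

Positive constants $c,C$ may change from line to line. In Appendices B and C they do not depend on $A$. All means lie in $[\mu_-,\mu_+]=[e^{a_-},e^{a_++b_+}]$.

A.1. *Geometry.* For $t\in\mathcal T_D$, the positive and negative parts of $t-\bar t$ each have average at least $v/2$. Hence
$$\mathcal L=\{d:t_d\le\bar t-v/4\},\qquad \mathcal H=\{d:t_d\ge\bar t+v/4\}$$
each contain at least $vD/4$ donors. Their times are separated by $c_0:=v/2$. The range of $t$ is at least $2\sqrt v\ge2c_0$.

Call $t\in[0,1]^D$ *anchored* if its first $\lfloor D/3\rfloor$ entries are $0$ and its next $\lfloor D/3\rfloor$ entries are $1$. The remaining donors are *free*. Anchored vectors have variance at least $1/10$, so they lie in $\mathcal T_D$. Any two of them satisfy
$$\sin\angle(\tilde t,t)\ge c\|t-\tilde t\|_D. \tag{2}$$
Indeed, put $e=t-\alpha-\rho\tilde t$. The anchors give $|\alpha|,|1-\alpha-\rho|\le\sqrt5\|e\|_D$, so $\|t-\tilde t\|_D\le(1+\sqrt5)\|e\|_D$.

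Write $t(\varepsilon)$ for the anchored vector with all free donors at $\varepsilon$. We use Le Cam's two-point bound: if the laws of one marker under $(t,G)$ and $(\tilde t,\tilde G)$ have $\chi^2$ divergence at most $1/N$, then every estimator has risk at least $c\sin^2\angle(\tilde t,t)$ under one of the two.

A.2. *The likelihood.* The polynomial
$$U_k(x)=\prod_{i=0}^{k-1}\frac{x-i}{1+i/A}$$
is unbiased for $\mu^k$. For a polynomial $g(\mu_1,\dots,\mu_D)$, let $\hat g$ be the unbiased estimator obtained by replacing each $\mu_d^k$ with $U_k(X_d)$.

**LEMMA 1.** *(i) If $\mu_*>0$, $\mu\in\mathbb C$ and $|\mu-\mu_*|^2<AV(\mu_*)$, then*
$$\sum_x\frac{|p_\mu(x)|^2}{p_{\mu_*}(x)}=\Big(1-\frac{|\mu-\mu_*|^2}{AV(\mu_*)}\Big)^{-A}.$$
*For $A=\infty$ the right side is $\exp(|\mu-\mu_*|^2/\mu_*)$.*

*(ii) For independent counts with means $\mu_d$,*
$$\mathbb E\hat g^2=\sum_{r\in\mathbb N_0^D}(\partial^rg(\mu))^2\prod_d\frac{V(\mu_d)^{r_d}}{r_d!\prod_{i<r_d}(1+i/A)}.$$
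*In particular, $\mathbb EU_k^2\le(C_0\min\{A,k\})^k$ for $A\ge1$ and $\mu\le\mu_+$.*

*Proof.* Part (i) follows by summing the negative binomial series. By Morris (1982), the functions $V^r\partial_\mu^rp_\mu/p_\mu$ are orthogonal polynomials of degree $r$ under $p_\mu$, with squared norms $V^rr!\prod_{i<r}(1+i/A)$. Parseval's identity gives the formula in (ii). For $i<k$ we have $(1+i)/(1+i/A)\le\min\{A,k\}$, and so
$$\mathbb EU_k^2\le\sum_r\binom kr^2\mu^{2(k-r)}(V\min\{A,k\})^r\le\big(\mu+\sqrt{V\min\{A,k\}}\big)^{2k}.\qquad\square$$

A.3. *Proof of Proposition 1.* Let $\bar X_d$ be the average over markers for donor $d$.

In (a), $\bar X$ is an affine image of $t$ with slope at least $b_-$, plus errors of variance $O(1/N)$. Take $\hat t=\bar X$.

In (b), $\bar X_d$ has variance $O(1/N)$ and mean $F(t_d)$, where $F(s)=\int e^{a+bs}dG$ is known and has derivative bounded below. Clip $\bar X_d$ to $F([0,1])$ and invert $F$.

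In (c),
$$\log\frac{\mathbb E\mu_d\mu_e}{\mathbb E\mu_d\,\mathbb E\mu_e}=\operatorname{Cov}(a+bt_d,a+bt_e).$$
Unbiased moment estimates, clipped to a fixed compact subset of $(0,\infty)$, estimate each entry with mean squared error $O(1/N)$. Centering rows and columns turns this matrix into $\operatorname{Var}(b)(t-\bar t)(t-\bar t)^\top$, whose nonzero eigenvalue is at least $cD$. The expected squared Frobenius error is $O(D^2/N)$, so the Davis–Kahan inequality gives the claim.

For the lower bounds in (a) and (b), reveal the coefficients and place each free donor at $0$ or $c/\sqrt N$. For small $c$, changing one donor gives Kullback–Leibler divergence at most $1$. Assouad's lemma and (2) give risk at least $c/N$. $\square$

## APPENDIX B: THE UPPER BOUND IN THEOREM 1

Here and in Appendix C, $L=\log N$, and $o(1)$ refers to $\ell\to\infty$, uniformly in everything else. Note that $L\ge De^\ell$ and $A\ge e^\ell$.

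B.1. *Divided differences on clusters.*

**LEMMA 2.** *Let $j\ge2$ be even, $K\ge2$ and $n=jK$. Let $g_1,\dots,g_{K-1}\in[c_0,1]$ and $0<j\varepsilon\le c_0/2$. For $0\le m<K$ and $0\le i<j$, put*
$$s_{mi}=g_1+\dots+g_m+i\varepsilon,\qquad c_{mi}=\frac{K^n}{\prod_{(m',i')\ne(m,i)}(s_{mi}-s_{m'i'})},$$
*and let $T_r(u)=\sum_{m\ge r}\sum_ic_{mi}e^{us_{mi}}$. For $-U\le u\le0$,*
$$|T_0(u)|\le(C/j)^n,\qquad T_r(u)\le-e^{-UK}\quad(1\le r<K),\qquad\sum_{m,i}|c_{mi}|\le C^n\varepsilon^{-j},$$
*where $C$ depends only on $c_0$ and $U$.*

*Proof.* The nodes are distinct and lie in $[0,K]$. The quantity $K^{-n}T_0(u)$ is the divided difference of $e^{us}$ at all the nodes. Hence $|T_0(u)|\le K^nU^{n-1}/(n-1)!\le(C/j)^n$.

For $r\ge1$, $K^{-n}T_r(u)$ is the divided difference, at the nodes with $m\ge r$, of
$$f(s)=e^{us}\prod_{m<r}\prod_i(s-s_{mi})^{-1}.$$
It equals $f^{(k)}(\xi)/k!$ for some $\xi$ between those nodes, where $k=j(K-r)-1$ is odd. Every factor of $f$ is completely monotone there, so every term in Leibniz's formula is nonpositive. The term in which all derivatives fall on one reciprocal factor is at most $-k!\,e^{-UK}K^{-(n-1)}$. This proves the second bound.

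In the denominator of $|c_{mi}|$, the node's own cluster contributes at least $\varepsilon^{j-1}$. The other clusters contribute at least
$$\{(c_0/2)^{K-1}m!\,(K-1-m)!\}^j\ge(K/C)^n.\qquad\square$$

B.2. *The estimator.* Fix $\theta\in(0,1/8)$. For $k\in\mathbb N_0^D$, define
$$M(k)=\int\mu^k\,dG,\qquad\sigma_k^2=\prod_d(C_0\min\{A,k_d\})^{k_d},\qquad\eta=N^{-1/2+\theta},$$
where $\mu^k=\prod_de^{(a+bt_d)k_d}$. Let $\hat M(k)$ be the average of $\prod_dU_{k_d}(X_d^n)$ over markers.

Choose any pair $(\tilde t,\tilde G)$ in the model whose moments satisfy $|\tilde M(k)-\hat M(k)|\le\eta\sigma_k$ for all $|k|\le L/\ell$, and output $\tilde t$. If there is none, output any vector.

There are at most $2^{D+L/\ell}=N^{o(1)}$ constraints. By Lemma 1 and Chebyshev's inequality, the true pair satisfies all of them with probability at least $1-N^{-\theta}$. We work on this event, where
$$|M(k)-\tilde M(k)|\le2\eta\sigma_k\qquad(|k|\le L/\ell). \tag{3}$$

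B.3. *Reduction to one integer combination.* For each pair of donors with $t_e-t_d\ge c_0$, call $(\tilde t_e-\tilde t_d)/(t_e-t_d)$ the *distortion* of the gap $t_e-t_d$. Let $\rho_-$ and $\rho_+$ be the smallest and largest distortions, attained at gaps $g_-$ and $g_+$. Both are at most $1/c_0$ in absolute value. Put $\Delta=\rho_+-\rho_-$.

Every donor is at distance at least $c_0$ from one of the two extreme donors. The affine function of $t$ that agrees with $\tilde t$ at these two donors is therefore within $\Delta$ of $\tilde t$ at every donor. Thus
$$\sin\angle(\tilde t,t)\le\Delta/\sqrt v. \tag{4}$$

Let $J=\lceil2/\gamma\rceil$. Dirichlet's approximation theorem gives integers $1\le q\le CJ$ and $|p|\le CJ$ with $|qg_+-pg_-|\le c_0/(2J)$. Write this absolute value as $\varepsilon=w\cdot t$, where $w\in\mathbb Z^D$ is the corresponding combination of donors. Then $\sum_dw_d=0$ and $\|w\|_1\le CJ$. Put $\tilde\varepsilon=w\cdot\tilde t$. By construction,
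$$c_0\Delta\le qg_+\Delta=|\tilde\varepsilon-\rho_-\varepsilon|. \tag{5}$$

Let $w_+$ and $w_-$ be the positive and negative parts of $w$. Since $\mu^{w_+}=\mu^{w_-}e^{b\varepsilon}$, and similarly under $\tilde t$,
$$|M(w_+)-M(w_-)|\le C\varepsilon M(w_-),\qquad|\tilde M(w_+)-\tilde M(w_-)|\ge c\min\{1,|\tilde\varepsilon|\}\tilde M(w_-).$$
Here $\tilde M(w_-)\ge e^{-CJ}$ and $\sigma_{w_\pm}=N^{o(1)}$. Since $\varepsilon=o(1)$, (3) gives
$$|\tilde\varepsilon|\le C\varepsilon+N^{-1/4}.$$
If $\varepsilon\le N^{-\gamma/2}$, then (5) gives $\Delta\le CN^{-\gamma/2}$, which suffices.

Suppose from now on that $\varepsilon>N^{-\gamma/2}$. Then $\rho=\tilde\varepsilon/\varepsilon$ satisfies $|\rho|\le C_1$ for a constant $C_1\ge1$. Let $\kappa$ be the distance from $\rho$ to $[\rho_-,\rho_+]$. By (5), $c_0\Delta\le\varepsilon(\Delta+\kappa)$, and hence
$$\Delta\le2\varepsilon\kappa/c_0. \tag{6}$$

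B.4. *The maximum principle.* We show that $\kappa$ is small. Put
$$E=\log(1/\varepsilon),\qquad\lambda=\tfrac14-\theta,\qquad K=\lfloor2\lambda L/\ell\rfloor.$$
Let $j$ be the largest even integer not exceeding $\min\{J,\lambda L/E\}$, and let $n=jK$. Since $E<L\gamma/2$, we have $j\asymp1/\gamma$.

Choose donors $l_r\in\mathcal L$ and $h_r\in\mathcal H$, $1\le r<K$, by cycling through each set. Let $g_r=t_{h_r}-t_{l_r}$, and let $\rho_r\in[\rho_-,\rho_+]$ be its distortion. With $e_d$ the coordinate vectors, define
$$k^{mi}=\sum_{r\le m}e_{h_r}+\sum_{r>m}e_{l_r}+iw_++(j-1-i)w_-\qquad(0\le m<K,\ 0\le i<j).$$
These indices all have the same degree, which is at most $K+CJ^2\le L/\ell$. Each coordinate is at most $CK/D+CJ^2\le CL/D$, so $\min\{A,k_d^{mi}\}\le Ce^\ell$. It follows that
$$\sigma_{k^{mi}}\le N^{\lambda+o(1)}. \tag{7}$$

The numbers $(k^{mi}-k^{00})\cdot t$ are the nodes $s_{mi}$ of Lemma 2. Put $b_0=C_1b_+$ and consider
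$$Q(\mu)=\sum_{m,i}c_{mi}e^{-b_0s_{mi}}\mu^{k^{mi}}.$$
Under $t$ we have $Q=\mu^{k^{00}}T_0(b-b_0)$. Under either time vector, $C^{-n}\le\mu^{k^{00}}\le C^n$. Therefore $|\int Q\,dG|\le(C/j)^n$.

Under $\tilde t$,
$$(k^{mi}-k^{00})\cdot\tilde t=\rho s_{mi}+\sum_{r\le m}(\rho_r-\rho)g_r.$$
Put $u=b\rho-b_0\in[-2b_0,0]$ and $z_m=\exp\{b\sum_{r\le m}(\rho_r-\rho)g_r\}$. Summation by parts gives the exact identity
$$Q=\mu^{k^{00}}\Big\{T_0(u)+\sum_{r=1}^{K-1}(z_r-z_{r-1})T_r(u)\Big\}.$$
If $\kappa>0$, all the differences $z_r-z_{r-1}$ have one sign, which does not depend on $(a,b)$, and $|z_1-z_0|\ge c\kappa$. All the $T_r(u)$ in the sum are negative by Lemma 2. No cancellation occurs in the sum or in its integral, so
$$\Big|\int Q\,d\tilde G\Big|\ge C^{-n}\kappa-(C/j)^n.$$
By (3), (7) and Lemma 2, the two integrals differ by at most $C^n\varepsilon^{-j}\eta N^{\lambda+o(1)}$. Since $\varepsilon^{-j}\le N^\lambda$, we obtain
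$$\kappa\le C^n\big(j^{-n}+N^{-\theta+o(1)}\big). \tag{8}$$

B.5. *The exponent.* We have $n=O(L\gamma/\log\ell)=o(L\gamma)$ and $\log j\sim\frac12\log\ell$. Hence
$$n\log j=(1+o(1))\,j\lambda L\gamma^2=(1+o(1))\min\Big\{2\lambda L\gamma,\ \frac{(\lambda L\gamma)^2}{E}\Big\}.$$
The arithmetic–geometric mean inequality gives $E+n\log j\ge(2\lambda-o(1))L\gamma$. By (6) and (8), $\Delta\le N^{-(2\lambda-o(1))\gamma}$. With (4), the risk is at most
$$N^{-(1-4\theta-o(1))\gamma}+N^{-\theta}.$$
Since $\gamma\to0$ and $\theta$ is arbitrary, the upper bound follows. $\square$

## APPENDIX C: THE LOWER BOUND IN THEOREM 1

Fix $\theta\in(0,1)$ and set
$$E=L\gamma/4,\qquad\varepsilon=e^{-E},\qquad\Lambda=(1+\theta)L/2,\qquad K=\lceil2\Lambda/\ell\rceil.$$
For $0\le k<K$, let $j_k=\lceil(\Lambda-k\ell/2)/E\rceil$ and $n_k=(k+1)j_k$. Put $J=j_0$. Then
$$n_*:=\max_kn_k\le\frac{\Lambda^2}{2\ell E}+K+J.$$
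Since $J\asymp1/\gamma$, this gives
$$JK=o(L\gamma),\qquad n_*\log J\le\Big(\frac{(1+\theta)^2}{4}+o(1)\Big)L\gamma. \tag{9}$$

C.1. *Two marker populations.* Take $K$ values of $a$ for which $e^a$ is equally spaced from $e^{a_-}$ to $e^{a_+}$. Take the $JK$ values $b=b_-+rh$, $0\le r<JK$, where $h=\min\{1,b_+-b_-\}/(JK)$. Let $G$ be uniform on the product grid.

We claim that, for $\delta=e^{-C_2JK}J^{-n_*}$ with $C_2$ large, there is a probability law $\tilde G$ on this grid such that
$$\int e^{ak+bm}b^i\,d\tilde G=(1+\delta)^i\int e^{ak+bm}b^i\,dG\qquad(0\le m\le k<K,\ 0\le i<j_k). \tag{10}$$

Let $F_k(s)=\int e^{ak+bs}dG$. On each disc $|s-m|\le1/4$, $0\le m\le k$, define
$$f_k(s)=F_k\big(m+(1+\delta)(s-m)\big)-F_k(s).$$
Then $|f_k|\le\delta e^{CK}$. Put $z_m=e^{hm}\in[1,e]$. The function $\phi_k(\zeta)=e^{-b_-s}f_k(s)$, with $s=h^{-1}\log\zeta$, is holomorphic on the disjoint discs $|\zeta-z_m|\le h/8$ and is bounded there by $\delta e^{CK}$.

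Let $P_k$ be the polynomial of degree less than $n_k$ that interpolates $\phi_k$ with multiplicity $j_k$ at each $z_m$. With $W(z)=\prod_{m\le k}(z-z_m)^{j_k}$, Hermite's formula is
$$P_k(z)=\frac1{2\pi\mathrm i}\oint\frac{\phi_k(\zeta)}{W(\zeta)}\,\frac{W(\zeta)-W(z)}{\zeta-z}\,d\zeta,$$
where the contour consists of the boundaries of the discs. On the $m$th circle,
$$|W(\zeta)|\ge\{(h/8)^{k+1}m!\,(k-m)!\}^{j_k}\ge\{ch(k+1)\}^{n_k}.$$
The last fraction in the integral is a polynomial in $z$ with coefficients bounded by $C^{n_k}$. The coefficients of $P_k$ are therefore bounded by
$$\delta e^{CK}\Big(\frac{CJK}{k+1}\Big)^{n_k}\le\delta e^{CJK}J^{n_*},$$
where we used $(K/(k+1))^{k+1}\le e^K$.

Let $\nu_k$ be the signed measure that puts the $r$th coefficient of $P_k$ at $b_-+rh$. Its transform $\int e^{bs}d\nu_k=e^{b_-s}P_k(e^{hs})$ has the same derivatives of order less than $j_k$ as $f_k$ at $s=0,\dots,k$.

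Next consider the Lagrange basis polynomials for the $K$ nodes $e^a$. Let $\pi_k$ put at each grid value $a$ the coefficient of $z^k$ in the corresponding basis polynomial. Then $\int e^{ak'}d\pi_k=\mathbf 1\{k=k'\}$ for $k'<K$. The nodes are equally spaced in a fixed interval, so these weights are bounded by $C^K$.

Set $\tilde G=G+\sum_{k<K}\pi_k\otimes\nu_k$. It satisfies (10), and the case $k=m=i=0$ shows that it has mass one. For large $C_2$, every atom of the perturbation is smaller in absolute value than $1/(JK^2)$, so $\tilde G\ge0$. This proves the claim.

C.2. *Indistinguishability.* Let $P$ and $\tilde P$ be the laws of one marker under $(t((1+\delta)\varepsilon),G)$ and $(t(\varepsilon),\tilde G)$, respectively. Let $p_*$ be one component of the mixture $P$, so that $P\ge p_*/(JK^2)$. We use the Hilbert norm $\|f\|_*^2=\sum|f|^2/p_*$.

Let $\Phi(x,y,s)$ be the product mass function with means $x$ and $y$ for the two anchor groups and $xe^s$ for the free donors. Put $B=(e^\ell/\ell)^{1/2}$. Since $B^2\le A/\ell$, Lemma 1(i) gives
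$$\|\Phi(x,y,s)\|_*\le e^{CDB^2}\le e^{CL/\ell}=N^{o(1)}$$
for complex $|x|,|y|\le B$ and $|s|\le1$. By Cauchy's estimate, the Taylor coefficient of $x^{k-m}y^ms^i$ has norm at most $N^{o(1)}B^{-k}$.

Substitute $x=e^a$, $y=e^{a+b}$, and $s=(1+\delta)\varepsilon b$ or $s=\varepsilon b$, and integrate. By (10), all terms with $k\ell/2+iE<\Lambda$ cancel in $P-\tilde P$. Hence
$$\|P-\tilde P\|_*\le N^{o(1)}\sum_{k\ell/2+iE\ge\Lambda}(k+1)(\mu_+/B)^k(2b_+\varepsilon)^i.$$
Each summand is at most $2^{-k-i}\exp\{-(1-o(1))(k\ell/2+iE)\}$. It follows that
$$\chi^2(\tilde P,P)\le JK^2\|P-\tilde P\|_*^2\le N^{-1-\theta+o(1)}.$$
Le Cam's bound, (2) and (9) give
$$R\ge c(\varepsilon\delta)^2\ge N^{-\{1/2+(1+\theta)^2/2+o(1)\}\gamma}.$$
Since $\theta$ is arbitrary, Theorem 1 follows. $\square$

## APPENDIX D: PROOF OF THEOREM 2(a)

We use a standard form of propagation of smallness. Let $\Omega\subset\mathbb C^2$ be open and connected, $\mathcal K\subset\Omega$ compact, and $\Theta_0\subset\Omega$ a nondegenerate closed real rectangle. There are $C$ and $\omega\in(0,1)$ such that every holomorphic $g$ with $|g|\le1$ on $\Omega$ satisfies
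$$\sup_{\mathcal K}|g|\le C\|g\|_{L^2(\Theta_0)}^\omega. \tag{11}$$
To see this, note that $g$ is uniformly Lipschitz on $\Theta_0$, so $\sup_{\Theta_0}|g|\le C\|g\|_{L^2(\Theta_0)}^{1/2}$. The two-constants theorem, applied in each variable in turn, gives a power bound on a small polydisc. The three-circles theorem carries it along finitely many balls to $\mathcal K$.

D.1. *A complex domain.* Let $G_0$ be uniform on $\Theta$, and let $e$ be the indicator vector of the free donors. For small $\varepsilon$, let $P$ be the law of one marker under $(t(\varepsilon),G_0)$.

Put $\mu_d^\circ=\exp(a_++b_+t_d(0))$. Since $AV(\mu_*)=\mu_*^2+A\mu_*$, there is $r>0$ such that the sum in Lemma 1(i) is bounded whenever $\mu$ is within $r$ of the segment $[0,\mu_d^\circ]$ and $|\mu_*-\mu_d^\circ|\le r$.

Choose $a_*>0$ so that $e^{a+b}\le r/2$ on $\Theta'=\Theta-(a_*,0)$. Define the connected compact set
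$$\mathcal K=\big([a_--a_*,a_+]\times[b_-,b_+]\big)\cup\{(a,b+\mathrm iy):(a,b)\in\Theta',\ 0\le y\le2\pi\}.$$
Let $p_{a,b,s}$ be the product mass function with means $\exp(a+bt_d(\varepsilon)+se_d)$. There are a fixed connected neighborhood $\Omega$ of $\mathcal K$ and a fixed $s_0>0$ such that these means are within $r$ of $[0,\mu_d^\circ]$ whenever $(a,b)\in\Omega$ and $|s|,\varepsilon\le s_0$.

Bound $P$ below by its contribution from a small fixed rectangle at the corner $(a_+,b_+)$. Jensen's inequality and Lemma 1(i) then give $\sum|p_{a,b,s}|^2/P\le C^D$. For real $f\in L^2(P)$, the function
$$\psi_f(a,b,s)=\sum_xf(x)p_{a,b,s}(x)-\mathbb E_Pf$$
is therefore holomorphic and bounded by $M\|f\|$, where $M=C^D\ge1$. Define $S:L^2(P)\to L^2(G_0)$ by $Sf=\psi_f(\cdot,\cdot,0)$. Every $Sf$ has mean zero.

D.2. *Periodicity.* Since $t(0)$ has integer entries,
$$\psi_f(a,b+2\pi\mathrm i,0)=\psi_f(a,b,2\pi\mathrm i\varepsilon)\qquad\text{on }\Theta'.$$
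For $f\ne0$, put $\psi=\psi_f/(M\|f\|)$ and $\sigma=\|Sf\|/(M\|f\|)$. By (11) and this identity, $|\psi|\le C\sigma^\omega$ on $\Theta'$ at both $s=0$ and $s=2\pi\mathrm i\varepsilon$. Taylor's formula gives
$$|\partial_s\psi(a,b,0)|\le C(\sigma^\omega/\varepsilon+\varepsilon)\qquad\text{on }\Theta'.$$
Apply (11) again, now starting from $\Theta'$, with $\omega$ small enough for both applications. The derivative is then at most $C(\sigma^\omega/\varepsilon+\varepsilon)^\omega$ on $\Theta$.

Let $P_1$ be the law under $(t(\varepsilon+\delta),G_0)$, and put $u=P_1/P-1$. Since
$$\langle u,f\rangle=\int\{\psi_f(a,b,b\delta)-\psi_f(a,b,0)\}\,dG_0,$$
we obtain, for small $\delta$,
$$|\langle u,f\rangle|\le CM\|f\|\,\delta\min\{1,(\sigma^\omega/\varepsilon+\varepsilon)^\omega+\delta\}. \tag{12}$$

D.3. *The alternative population.* Set
$$\varepsilon=\delta^{\omega/8},\qquad\kappa=\omega^2/8,\qquad f=(S^*S+\delta I)^{-1}u,\qquad h=Sf.$$
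Then $\|h\|^2+\delta\|f\|^2=\langle u,f\rangle$. If $M\|f\|>\delta^{1/2}$, the first bound in (12) gives $\sigma\le C\delta^{1/4}$, and the second then gives $\|f\|\le CM\delta^\kappa$. This last inequality also holds if $M\|f\|\le\delta^{1/2}$. In both cases, $\sup_\Omega|h|\le CM^2\delta^\kappa$.

Take $\delta=N^{-1/(2+\kappa)}$. If $D\le c\log N$ with $c$ small, then $M^2\le\delta^{-\kappa/2}$, so $\sup_\Omega|h|\le C\delta^{\kappa/2}$. For large $N$, $(1+h)G_0$ is a probability law, and the law $P_2$ under $(t(\varepsilon),(1+h)G_0)$ satisfies $P_2\ge P/2$. Moreover, $(P_1-P_2)/P=u-S^*h=\delta f$. Hence
$$N\chi^2(P_1,P_2)\le2N\delta^2\|f\|^2\le C\delta^{\kappa/2}\to0.$$
Le Cam's bound and (2) give risk at least $c\delta^2=cN^{-2/(2+\kappa)}$. $\square$

## APPENDIX E: PROOF OF THEOREM 2(b)

The lower bound follows from Proposition 1(b). For the upper bound, let $w>0$ be a small constant, fixed at the end. Constants do not depend on $w$ unless marked.

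E.1. *Two narrow blocks.* The function $F(s)=\int e^{a+bs}dG$ has derivative between two positive constants on $[0,1]$. Let $y_d$ be the donor averages over the first half of the markers. Bernstein's inequality gives $\max_d|y_d-F(t_d)|\le w$, except with probability $2De^{-c_wN}=O(1/N)$. Condition on a first half for which this holds.

Apply the pigeonhole principle to $\mathcal L$ and $\mathcal H$. There are blocks $B_0,B_1$, each with at least $vwD/8$ donors, such that the $y_d$ vary by at most $Cw$ within each block, and those in $B_1$ exceed those in $B_0$ by at least $c$. Choose any such blocks from the data. For small $w$, the true times vary by at most $C'w$ within each block, and those in $B_1$ exceed those in $B_0$ by at least $c'$. Call $(\tilde t,\tilde G)$ a *candidate* if it is in the model and $\tilde t$ has these two properties.

E.2. *The estimator.* For one marker, let $m_i$ be the average of its means over $B_i$. It lies in $I=[\mu_-,\mu_+]$. Let $\mathsf T_r$ be the Chebyshev polynomials of $I$. Choose $\varrho>1$ so that the closed Bernstein ellipse $\mathcal O$ of parameter $\varrho^2$ around $I$ lies in the open right half-plane.

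For $r=(r_0,r_1)$ with $|r|\le r_*:=\lceil\log N/\log\varrho\rceil$, let $Z_r$ be the average, over the second half of the markers, of the unbiased estimator of $\mathsf T_{r_0}(m_0)\mathsf T_{r_1}(m_1)$. Cauchy's estimate gives $|\mathsf T_{r_i}^{(k)}|\le k!\,C^k\varrho^{r_i}$ on $I$. By Lemma 1(ii) and the multinomial theorem, the estimator of $\mathsf T_{r_i}(m_i)$ has second moment at most
$$\varrho^{2r_i}\sum_{k\le r_*}k!\,(C/|B_i|)^k\le2\varrho^{2r_i},$$
provided $D\ge C_w\log N$. The blocks are disjoint, so $\operatorname{Var}Z_r\le C\varrho^{2|r|}/N$.

Let $\bar X$ now denote the second-half donor averages, and let tildes denote quantities computed under a candidate. Choose a candidate that minimizes, to within $N^{-1/2}$,
$$\mathcal D(\tilde t,\tilde G)=\|\bar X-\tilde F(\tilde t)\|_D+\sum_{|r|\le r_*}\varrho^{-2|r|}\,|Z_r-\tilde{\mathbb E}Z_r|.$$
Put $\eta=2\mathcal D(t,G)+N^{-1/2}$. Minkowski's inequality gives $\mathbb E\eta^2\le C/N$, and the triangle inequality gives $\|F(t)-\tilde F(\tilde t)\|_D\le\eta$.

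If $g$ is holomorphic and bounded by $C$ on $\mathcal O^2$, its Chebyshev coefficients are $O(\varrho^{-2|r|})$, and the terms with $|r|>r_*$ sum to $O(1/N)$. Hence
$$|\mathbb Eg(m_0,m_1)-\tilde{\mathbb E}g(m_0,m_1)|\le C\eta. \tag{13}$$

E.3. *Stability.* Normalize $t$ and $\tilde t$ affinely to vectors $\tau$ and $\tilde\tau$ whose averages over $B_i$ equal $i$. Transform $G,\tilde G,F,\tilde F$ accordingly. Times and coefficients remain bounded, and growth rates remain bounded below. Under $\tau$, the block means are given by the map
$$\varphi_\tau(a,b)=\big(e^{a+H_0(b)},\,e^{a+b+H_1(b)}\big),\qquad H_i(b)=\log\frac1{|B_i|}\sum_{d\in B_i}e^{b(\tau_d-i)}.$$
On any fixed complex disc, $H_i$ and its derivative are $O(w^2)$. For $(m_0,m_1)\in\mathcal O^2$, the map
$$b\mapsto\log m_1-\log m_0-H_1(b)+H_0(b)$$
is therefore a contraction of a large fixed disc when $w$ is small. Thus $\varphi_\tau$ has a bounded holomorphic inverse on $\mathcal O^2$. For bounded $s$, define $g_s=e^{a+bs}\circ\varphi_\tau^{-1}$. Then $\mathbb Eg_s=F(s)$.

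Let $\Delta=\max_i|B_i|^{-1}\sum_{d\in B_i}|\tau_d-\tilde\tau_d|$. For $d\in B_i$,
$$e^{b\tilde\tau_d}-e^{b\tau_d}=(\tilde\tau_d-\tau_d)\{be^{bi}+O(w)\}.$$
The differences $\tilde\tau_d-\tau_d$ sum to zero in each block, so $|\varphi_{\tilde\tau}-\varphi_\tau|\le Cw\Delta$. The function $g_s$ is uniformly Lipschitz near $I^2$, so $|\tilde{\mathbb E}g_s-\tilde F(s)|\le Cw\Delta$. By (13),
$$|F(s)-\tilde F(s)|\le C(\eta+w\Delta).$$
Since the derivative of $\tilde F$ is bounded below,
$$|\tau_d-\tilde\tau_d|\le C\{|F(\tau_d)-\tilde F(\tilde\tau_d)|+\eta+w\Delta\}.$$
Averaging over each block gives $\Delta\le C_w\eta+Cw\Delta$. Fix $w$ so small that $Cw\le1/2$. Then $\Delta\le2C_w\eta$, and the last display gives $\|\tau-\tilde\tau\|_D\le C_w'\eta$. The risk is therefore $O(1/N)$. $\square$
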